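# A SHORT PROOF OF GLOBAL CONVERGENCE FOR PRIMAL-DUAL ACTIVE-SET METHODS UNDER M-MATRIX-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite termination theorem of Curtis and Han for primal-dual active-set (PDAS) methods. The theorem concerns convex quadratic optimization problems (QPs) with upper bounds and with equality constraints that determine the free variables. The reduced Hessian must be positive definite and must either satisfy sign and norm conditions on its blocks or have the form $M+E$, with $M$ an M-matrix and $E$ small. For the first class, we shorten the known argument by splitting each step according to its signs. For the second, we replace block elimination and perturbation expansions by one componentwise inequality, which shows that a weighted sum of the multipliers increases at every update. This also makes "small" explicit: it suffices that $\|M^{-1}\|_1\|E\|_1<1$, and the constant $1$ cannot be increased. Termination with inexact subproblem solves follows when the residuals vanish and valid error bounds of the same order are available.

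**Key words.** convex quadratic optimization, primal-dual active-set methods, M-matrices, finite termination, inexact subproblem solves

**AMS subject classifications.** 49M15, 65K05, 90C20, 90C33

## 1. Introduction.

Quadratic optimization problems (QPs) with bounds on the variables are central to discretized optimal control, obstacle, and contact problems. A popular way to solve them is the primal-dual active-set (PDAS) method [1, 2, 7]. It guesses which bounds are active, solves a linear system, and revises the guess at indices where a bound or a multiplier sign is violated. The method can cycle on strictly convex problems [5], so its global convergence depends on further structure in the Hessian. Such results can be found in [4, 7, 8]. For iteration counts, see [6] on single exchanges with M-matrices and [11] on mesh dependence.

In this paper, we reprove [4, Theorem 3], on which all of the convergence guarantees of Curtis and Han rest. That theorem extends [7, Theorems 3.3 and 3.4] to problems with equality constraints and to arbitrary choices among the violated indices. Its proof, the shortest one known to us, eliminates the inactive block of each step to show that the sum of the bounded variables decreases. When the reduced Hessian is a perturbation $M+E$ of an M-matrix, that proof uses the inverse of every principal submatrix of $M$, expands two block expressions in $E$, and leaves a remainder that must be dominated uniformly over partitions and steps.

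Our proof retains only one property of a step $d$: where $d$ is negative, its product with the reduced Hessian is nonnegative. For perturbed M-matrices, this gives a componentwise inequality that can be read off from a single row. Summing it with fixed weights shows that a linear function of the *multipliers* increases. No submatrix, expansion, or remainder appears, and the argument supplies the explicit condition $\|M^{-1}\|_1\|E\|_1<1$ in place of an unspecified smallness assumption. For the other class of matrices in the theorem, we keep the merit function of [4, 7], and our argument is a shortened form of theirs. Splitting the step by sign removes the separate analysis that [4] needs to make the decrease strict.

Two remarks on earlier ideas are in order. First, the row estimate we use is a discrete form of Kato's inequality [9] and is familiar from the theory of diagonal dominance. What we add is its application to a PDAS step. Second, linear merit functions and weighted sign conditions are well established in complementarity theory. Our condition on $E$ makes the reduced Hessian an H-matrix, and Pang and Chandrasekaran [10] construct for such matrices a positive vector that all inverse principal submatrices map to positive vectors. With those weights, block elimination offers a longer route to termination under the same condition. Chen and Xia [3] also use weighted potentials, verified through a linear system for each sign pattern, for single exchanges in absolute value equations. We use none of these results.

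Section 2 sets up the method and states the theorem. Section 3 contains the proof and an example showing that the constant is best possible. In section 4, we deduce the result of [4] on inexact solves with error bounds, and section 5 concludes.

*Notation.* Index sets used as subscripts select subvectors and submatrices, and $R_{\mathcal{II}}^{-1}$ means $(R_{\mathcal{II}})^{-1}$. Empty blocks have norm zero. The vector of ones is $e$, and $(a,b)$ denotes two stacked vectors. Inequalities, $|\cdot|$, $\min$, $\max$, and $[\cdot]_+:=\max\{0,\cdot\}$ act componentwise. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.

## 2. Fundamentals.

Let $\mathcal B:=\{1,\dots,n\}$ index the bounded variables, $\mathcal F:=\{n+1,\dots,n+m\}$ the free variables, and $\mathcal E:=\{1,\dots,m\}$ the equality constraints, where $n\ge1$ and $m\ge0$. For symmetric $H$, the problem is

$$\text{(QP)}\qquad \min_{x\in\mathbb R^{n+m}}\ c^Tx+\tfrac12x^THx\quad\text{s.t.}\quad Ax=b,\quad x_{\mathcal B}\le u .$$

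*Assumption* 1. The matrix $A_{\mathcal{EF}}$ is invertible, and the reduced Hessian

$$R:=Z^THZ,\qquad\text{where}\quad Z:=\begin{bmatrix}I\\-A_{\mathcal{EF}}^{-1}A_{\mathcal{EB}}\end{bmatrix},$$

is positive definite.

A Karush–Kuhn–Tucker (KKT) point of (QP) is a zero of

$$\mathrm{KKT}(x,y,z):=\big(c+Hx+A^Ty+(z,0),\ \ Ax-b,\ \ \min\{u-x_{\mathcal B},z\}\big).$$

Given a partition $(\mathcal A,\mathcal I)$ of $\mathcal B$, its *subspace solution* $(x,y,z)$ solves the square linear system

$$x_{\mathcal A}=u_{\mathcal A},\qquad z_{\mathcal I}=0,\tag{1a}$$

$$c+Hx+A^Ty+(z,0)=0,\qquad Ax=b.\tag{1b}$$

Let $(\Delta x,\Delta y,\Delta z)$ be the difference of two solutions of (1b). Then $A\Delta x=0$, so $\Delta x=Z\Delta x_{\mathcal B}$. Multiplying the difference of the first equations by $Z^T$ and using $AZ=0$ gives

$$R\,\Delta x_{\mathcal B}+\Delta z=0.\tag{2}$$

The same calculation shows that (1) is nonsingular. A solution of the homogeneous system satisfies (2) and $\Delta x_{\mathcal B}^T\Delta z=0$. Hence $\Delta x$ and $\Delta z$ vanish, and so does $\Delta y$ because $A_{\mathcal{EF}}$ is invertible.

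The subspace solution is a KKT point exactly when both *violated sets*

$$\mathcal V_P:=\{i\in\mathcal I:x_i>u_i\}\qquad\text{and}\qquad\mathcal V_D:=\{i\in\mathcal A:z_i<0\}$$

are empty. Thus the choice in step 3 of the following framework from [4] is always possible.

**Algorithm 1.** PDAS framework.

Given a partition $(\mathcal A,\mathcal I)$, a tolerance $\varepsilon_{opt}\ge0$, and a norm $\|\cdot\|$, repeat:

1. Solve (1) for $(x,y,z)$.
2. If $\|\mathrm{KKT}(x,y,z)\|\le\varepsilon_{opt}$, return $(x,y,z)$.
3. Pick any $\mathcal C_P\subseteq\mathcal V_P$ and $\mathcal C_D\subseteq\mathcal V_D$, not both empty.
4. Move $\mathcal C_P$ from $\mathcal I$ to $\mathcal A$, and move $\mathcal C_D$ from $\mathcal A$ to $\mathcal I$.

As in [4], an *M-matrix* is a symmetric positive definite matrix $M$ with nonpositive off-diagonal entries. We need only the classical fact that $M^{-1}\ge0$. (If $Mw\ge0$ and $q:=[-w]_+$, then $0\le q^TMw=q^TM[w]_+-q^TMq\le-q^TMq$, so $w\ge0$.)

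**THEOREM 2.** *Let Assumption 1 hold, along with one of the following:*

(a) *Every partition $(\mathcal A,\mathcal I)$ satisfies $\|[R_{\mathcal{II}}^{-1}R_{\mathcal{IA}}]_+\|_1<1$ and $e^TR_{\mathcal{II}}^{-1}\ge0$.*

(b) *$R=M+E$ for an M-matrix $M$ with $\|M^{-1}\|_1\|E\|_1<1$.*

*Then, for every initial partition, every $\varepsilon_{opt}\ge0$, and all choices in step 3, Algorithm 1 stops within $2^n$ iterations. If $\varepsilon_{opt}=0$, it returns a KKT point of* (QP).

This contains [4, Theorem 3]. Condition (a) is stated there with $e^TR_{\mathcal{II}}^{-1}>0$ and with the requirement that $R$ be a P-matrix, which Assumption 1 implies. Condition (b) is stated there for sufficiently small $\|E\|_1$.

## 3. Convergence of Algorithm 1.

We begin with the signs of a step, which are also the starting point in [4, 7].

**LEMMA 3.** *Under Assumption 1, let $(x,y,z)$ and $(x^+,y^+,z^+)$ be the subspace solutions before and after an update by steps 3–4, and let $d:=[x-x^+]_{\mathcal B}$. Then*

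$$Rd=z^+-z,\qquad d\ne0,\qquad\text{and}\qquad\max\{d,Rd\}\ge0 .$$

*Proof.* The equation is (2). Let $(\mathcal A^+,\mathcal I^+)$ be the new partition. On $\mathcal A^+$ we have $d_i=x_i-u_i$, which is positive on $\mathcal C_P$ and zero otherwise. On $\mathcal I^+$ we have $[Rd]_i=-z_i$, which is positive on $\mathcal C_D$ and zero otherwise. Since $\mathcal C_P\cup\mathcal C_D\neq\emptyset$, we get $d\ne0$. ∎

*Proof of Theorem 2.* It suffices to find a function of the subspace solution that is strictly monotone across updates. Then none of the $2^n$ partitions can recur, so the algorithm must exit through step 2. Let $d$ be as in Lemma 3.

Under (a), let $\mathcal N:=\{i:d_i<0\}$ and $\mathcal P:=\mathcal B\setminus\mathcal N$. By the lemma, $R_{\mathcal{NN}}d_{\mathcal N}+R_{\mathcal{NP}}d_{\mathcal P}\ge0$. Multiplying by $e^TR_{\mathcal{NN}}^{-1}\ge0$ gives

$$\|d_{\mathcal N}\|_1\le e^TR_{\mathcal{NN}}^{-1}R_{\mathcal{NP}}d_{\mathcal P}\le\rho\,\|d_{\mathcal P}\|_1,\qquad\rho:=\|[R_{\mathcal{NN}}^{-1}R_{\mathcal{NP}}]_+\|_1<1.\tag{3}$$

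As $d\ne0$, it follows that $e^Td=\|d_{\mathcal P}\|_1-\|d_{\mathcal N}\|_1>0$. Thus $e^Tx_{\mathcal B}$ strictly decreases.

Under (b), fix $i$, and let $\sigma:=-1$ if $d_i<0$ and $\sigma:=1$ otherwise. Then

$$[Rd]_i\ \ge\ \sigma[Rd]_i\ =\ M_{ii}|d_i|+\sum_{j\ne i}M_{ij}\,\sigma d_j+\sigma[Ed]_i\ \ge\ \big[M|d|-|Ed|\big]_i ,\tag{4}$$

where the first inequality holds by the lemma and the second because $M_{ij}\le0$ for $j\ne i$. Summing (4) with the weights $e^TM^{-1}\ge0$ gives

$$e^TM^{-1}(z^+-z)\ \ge\ \|d\|_1-e^TM^{-1}|Ed|\ \ge\ \big(1-\|M^{-1}\|_1\|E\|_1\big)\|d\|_1\ >\ 0 .$$

Thus $e^TM^{-1}z$ strictly increases. ∎

The proof of the theorem is complete. The next example, a rescaling of a cycling instance from [5], shows that no larger constant can replace $1$ in condition (b).

*Example* 4. For $0<t\le\frac19$, take $m=0$, $u=0$,

$$R=H=t\begin{bmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{bmatrix},\qquad c=t\begin{bmatrix}2\\1\\-3\end{bmatrix}.$$

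The leading principal minors of $R/t$ are $4$, $11$, and $2$, so Assumption 1 holds. With $M=I$ and $E=R-I$, we have $\|M^{-1}\|_1\|E\|_1=1+6t$, which tends to $1$ as $t\to0$. Yet with $\varepsilon_{opt}=0$, $\mathcal C_P=\mathcal V_P$, and $\mathcal C_D=\mathcal V_D$, Algorithm 1 cycles as follows.

| $\mathcal A$ | $x$ | $z/t$ | next $\mathcal A$ |
|---|---|---|---|
| $\{2\}$ | $(\frac13,0,\frac23)$ | $(0,\frac23,0)$ | $\{1,2,3\}$ |
| $\{1,2,3\}$ | $(0,0,0)$ | $(-2,-1,3)$ | $\{3\}$ |
| $\{3\}$ | $(-\frac{13}{11},\frac6{11},0)$ | $(0,0,-\frac2{11})$ | $\{2\}$ |

## 4. An algorithm with inexact subproblem solves.

For completeness, we now recover [4, Theorem 5], following the reasoning given there. An *inexact subspace solution* $(\tilde x,\tilde y,\tilde z)$ satisfies (1a) and leaves a residual $(\tilde r,\tilde t)$ in (1b). Since (1) is nonsingular, its deviation from the subspace solution $(x,y,z)$ is a linear function of that residual. Algorithm 2 of [4] uses error bounds $\alpha_{\mathcal I}$ and $\beta_{\mathcal A}$ such that

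$$\alpha_{\mathcal I}\ge[\tilde x-x]_{\mathcal I},\qquad\beta_{\mathcal A}\ge[z-\tilde z]_{\mathcal A},\qquad\|(\alpha_{\mathcal I},\beta_{\mathcal A})\|\le C\|(\tilde r,\tilde t)\|,\tag{5}$$

where $C$ may depend on the partition. These are conditions (8) and (10) of [4], written in terms of the errors.

**Algorithm 2.** PDAS framework with inexact solves.

Given the same input as Algorithm 1, repeat:

1. Compute an inexact subspace solution $(\tilde x,\tilde y,\tilde z)$.
2. If $\|\mathrm{KKT}(\tilde x,\tilde y,\tilde z)\|\le\varepsilon_{opt}$, return $(\tilde x,\tilde y,\tilde z)$.
3. With bounds satisfying (5), form $\tilde{\mathcal V}_P:=\{i\in\mathcal I:\tilde x_i-\alpha_i>u_i\}$ and $\tilde{\mathcal V}_D:=\{i\in\mathcal A:\tilde z_i+\beta_i<0\}$.
4. Unless both sets are empty, perform steps 3–4 of Algorithm 1 with them in place of $\mathcal V_P$ and $\mathcal V_D$.

**THEOREM 5.** *Let the hypotheses of Theorem 2 hold, along with one of the following:*

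(i) *$\varepsilon_{opt}>0$, and repeating step 1 at any fixed partition drives the residual to zero.*

(ii) *$\varepsilon_{opt}\ge0$, and repeating step 1 at any fixed partition makes the residual zero after finitely many repetitions.*

*Then Algorithm 2 stops after finitely many iterations and fewer than $2^n$ partition updates. If $\varepsilon_{opt}=0$, it returns a KKT point of* (QP).

*Proof.* By (5), $\tilde{\mathcal V}_P\subseteq\mathcal V_P$ and $\tilde{\mathcal V}_D\subseteq\mathcal V_D$. Every update is therefore of the kind covered by Lemma 3, and the proof of Theorem 2 shows that no partition recurs.

Suppose that the algorithm stays at one partition forever. Under (i), $(\tilde x,\tilde y,\tilde z,\alpha_{\mathcal I},\beta_{\mathcal A})$ converges to $(x,y,z,0,0)$, and under (ii) it attains this value. Any index in $\mathcal V_P\cup\mathcal V_D$ would then enter $\tilde{\mathcal V}_P\cup\tilde{\mathcal V}_D$ and force an update. Hence there is no such index, and $\mathrm{KKT}(x,y,z)=0$. But then the test in step 2 is eventually passed, a contradiction. ∎

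The wording of [4, Theorem 5] imposes the matrix conditions on the partitions that the algorithm generates. If (a) is assumed only for those, in the strict form $e^TR_{\mathcal{II}}^{-1}>0$ used in [4], take $(\mathcal P,\mathcal N)=(\mathcal A^+,\mathcal I^+)$ in the proof of Theorem 2. The proof of Lemma 3 shows that $d_{\mathcal P}$ and $[Rd]_{\mathcal N}$ are nonnegative and not both zero. The multiplication that gave (3) then gives the estimate of [4],

$$e^Td\ge(1-\rho)\|d_{\mathcal P}\|_1+e^TR_{\mathcal{NN}}^{-1}[Rd]_{\mathcal N}>0,$$

so Theorem 5 holds under this reading as well. We do not revisit the two variants in [4] that use dynamic tolerances.

## 5. Conclusion.

We have proved the finite termination theorem of [4] from the single observation that every PDAS step $d$ is nonzero and satisfies $\max\{d,Rd\}\ge0$. Under the block conditions on $R$, the positive part of $d$ outweighs its negative part. When $R=M+E$ for an M-matrix $M$, the step satisfies $z^+-z\ge M|d|-|Ed|$. This inequality takes the place of the perturbation analysis in earlier proofs, and it yields termination whenever $\|M^{-1}\|_1\|E\|_1<1$, with a constant that cannot be increased.
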